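\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Lhat}{\hat{\mathcal{L}}}
\newcommand{\Proj}{\mathrm{Proj}^R}

\title{A Short Proof of Pure Differential Privacy for RQP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models trained for edge devices often have to be both quantized and private.
Feng and Venkitasubramaniam proposed RQP-SGD for this purpose, and their main
theorem states that it can be made $(\epsilon,0)$-differentially private for
every $\epsilon>0$. We give a short, self-contained proof. The existence
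statement follows in a few lines from the last projection alone. One use of
H\"older's inequality and one averaging step then give an explicit budget for
all parameter values, in every dimension, and for the whole sequence of
iterates. We also show that the budget formula inside the original proof and
the accompanying utility bound are false as printed, and we prove a corrected
utility bound whose quantization term is optimal up to a constant.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A model deployed on a small device can store only a few bits per weight. If it
is trained on sensitive records, it should also satisfy differential privacy
(DP)~\cite{dmns}. The usual training method, DP-SGD~\cite{abadi}, adds Gaussian
noise to the gradients. It produces real-valued weights and an
$(\epsilon,\delta)$ guarantee with $\delta>0$.

Feng and Venkitasubramaniam~\cite{fv} follow each noisy gradient step by a
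randomized projection onto a grid, and call the result RQP-SGD. Their main
theorem~\cite[Theorem~1]{fv} says that, given $\epsilon>0$, the sampling rate,
number of iterations, bit width, randomness coefficient and noise scale can be
chosen to make the algorithm $(\epsilon,0)$-DP. Their argument computes the law
of a scalar update from the Gaussian masses of the quantization cells. It
maximizes a ratio of these expressions using quasi-convexity of R\'enyi
divergence, and then invokes a subsampling theorem and a composition theorem.

In this work, we avoid computing the law of an update. Our privacy proof uses
one property of the projection: its output probabilities lie between two
positive constants. We also treat the individual sampled record, rather than
the mini-batch, as the unit of analysis. Subsampling, repeated records in a
batch and composition are then all handled by the same one-line inequality.

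\medskip\noindent\textbf{Main Contribution}
\begin{itemize}
\item We prove the privacy theorem of~\cite{fv} in a stronger form
(Theorem~\ref{thm:privacy}). Any target $\epsilon$ can be reached through the
quantizer alone or through the noise scale alone, with the other parameters
arbitrary. The proof quotes no result from the privacy literature.
\item Our budget is of the form $T\frac mn$ times a per-step constant, as
in~\cite{fv}. The constant has to change, because the one derived there is not
valid. We show this in Section~\ref{sec:examples}, where we also give a case in
which our budget is exact.
\item The utility bound~\cite[Theorem~2]{fv} is false as stated, so it cannot be
reproved. We give a counterexample and a short proof of a corrected bound
(Theorem~\ref{thm:utility}).
\end{itemize}

\subsection{Related Work}
The closest work is~\cite{fv}, which we always cite in its arXiv version. We
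know of no other published proof of its privacy theorem. Randomized quantization
of gradients, rather than weights, is analyzed in~\cite{youn}.

The ingredients of our proof are known, and our contribution is to assemble
them into a direct argument. The projection is rounding followed by randomized
response~\cite{warner,kov}. Part~(a) of Theorem~\ref{thm:privacy} is the
classical guarantee for that mechanism, and post-processing by such kernels is
studied in~\cite{mixing}. Our H\"older step is the Gaussian case of the
probability preservation inequality~\cite[Proposition~10]{mironov}, with the
exponent chosen as in~\cite[Proposition~4]{mironov}. Our averaging step is the
standard subsampling argument, as presented in~\cite[Theorem~6.1]{hc}, for a
sample of size one. Sampling with replacement is treated in general
in~\cite{subsampling}.

It is folklore that a lower bound on output probabilities turns approximate DP
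into pure DP~\cite[Lemma~3.2]{hc}, and Lin et al.~\cite{lin} develop such
conversions for DP-SGD. This suggests another route to a budget for the last
iterate. That route can have a better dependence on the number of iterations,
but it takes the privacy analysis of DP-SGD as an input.

Our utility proof is the textbook analysis of SGD~\cite[Chapter~14]{ssbd} with
one additional error term. Accuracy floors for quantized training appear
in~\cite{li}. The stagnation of gradient descent under rounding to the nearest
level, which our last example uses, is discussed in~\cite{xia}.

\section{Preliminary}\label{sec:preliminary}

\paragraph{Differential Privacy}
A dataset $\calS$ is a list of $n$ records. Two datasets are adjacent if they
differ in one position. A mechanism $\calM$ with finitely many outputs is
$(\epsilon,0)$-DP if
\[
\Pr[\calM(\calS)=y]\le e^{\epsilon}\Pr[\calM(\calS')=y]
\]
for every output $y$ and all adjacent $\calS,\calS'$. Summing over $y$ gives the
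same inequality for every event, and hence for every function of the output.

\paragraph{Empirical Risk Minimization}
We write $l(w;z)$ for the loss of the weights $w\in\R^d$ on the record $z$, and
$\Lhat(w;\calS)=\frac1n\sum_{z\in\calS}l(w;z)$ for the empirical loss. The norm
$\|\cdot\|$ is Euclidean, and $\log$ is the natural logarithm.

\paragraph{Gaussian Shifts}
Let $Z\sim\calN(0,I_d)$ and $a\in\R^d$. Completing the square in the Gaussian
density gives, for bounded measurable $\psi$,
\begin{equation}\label{eq:gauss}
\E\,\psi(Z+a)=e^{-\|a\|^2/2}\,\E\big[\psi(Z)e^{\langle a,Z\rangle}\big],
\qquad
\E\,e^{\langle a,Z\rangle}=e^{\|a\|^2/2}.
\end{equation}

\section{Method}\label{sec:method}

\paragraph{Problem Setting}
We work in the setting of~\cite{fv}. The quantizer is written there for a
scalar. We apply it independently to each coordinate and read the bound $M$ on
the weights coordinatewise, so that the parameter space is $\calW=[-M,M]^d$.
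Each $l(\cdot\,;z)$ is convex and $\rho$-Lipschitz, with $\rho>0$, and $g(w;z)$
is a fixed choice of subgradient with $\|g(w;z)\|\le\rho$. The privacy proof
uses only this norm bound, so it also covers clipped gradients of non-convex
losses.

\paragraph{Randomized Projection}
The $b$-bit grid is
\[
\calQ=\{-M+2hi:\ 0\le i\le 2^b-1\},\qquad h=\frac{M}{2^b-1}.
\]
The randomness coefficient satisfies $\frac1{2^b-1}\le q<1$, which requires
$b\ge2$. In each coordinate, the map $\Proj$ clips its input to $[-M,M]$ and
finds the nearest level, breaking ties by a fixed rule. It returns that level
with probability $q$, and each other level with probability
$p=\frac{1-q}{2^b-1}$. Since $0<p<q$, the kernel
$K(y\mid v)=\Pr[\Proj(v)=y]$ satisfies
\begin{equation}\label{eq:kernel}
p^d\le K(y\mid v)\le q^d\qquad\text{for all }y\in\calQ^d,\ v\in\R^d.
\end{equation}
We put $\Lambda=d\log(q/p)$, so that the ratio of these two bounds is
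$e^\Lambda$.

\subsection{RQP-SGD}
Algorithm~\ref{alg:rqp} restates the method of~\cite{fv} in this notation. All
random draws in it are made independently.

\begin{algorithm}[h]
\caption{RQP-SGD~\cite{fv}}\label{alg:rqp}
\begin{algorithmic}[1]
\REQUIRE dataset $\calS$, data-independent starting point $w_0\in\calW$, step
size $\eta>0$, batch size $m\ge1$, number of iterations $T\ge1$, noise scale
$\sigma\ge0$, quantizer parameters $M,b,q$
\FOR{$t=0,\dots,T-1$}
\STATE Draw $z_{t,1},\dots,z_{t,m}$ uniformly from $\calS$, with replacement,
and draw $Z_t\sim\calN(0,I_d)$.
\STATE $v_{t+1}=w_t-\frac{\eta}{m}\big[\sum_{j=1}^m g(w_t;z_{t,j})+\sigma Z_t\big]$
\STATE $w_{t+1}=\Proj(v_{t+1})$
\ENDFOR
\STATE Output $w_T$.
\end{algorithmic}
\end{algorithm}

\paragraph{Privacy of RQP-SGD}
Each part of the next theorem implies~\cite[Theorem~1]{fv}. Part~(a) is the
quickest route to that statement, but its choice of parameters makes the
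projection nearly uniform. Part~(b) applies to every quantizer and accounts for
the noise and the sampling rate.

\begin{theorem}\label{thm:privacy}
Let $\epsilon_0=\min\{\Lambda,\ \rho\sqrt{8\Lambda}/\sigma\}$, with
$\epsilon_0=\Lambda$ if $\sigma=0$. The following hold for all parameter values
in Algorithm~\ref{alg:rqp} and every $\epsilon>0$.
\begin{enumerate}
\item[(a)] The output $w_T$ is $(\Lambda,0)$-DP. In particular, it is
$(\epsilon,0)$-DP if $2^b\ge2+d/\epsilon$ and $q=\frac1{2^b-1}$.
\item[(b)] The whole sequence $(w_1,\dots,w_T)$ is $(\epsilon_*,0)$-DP, where
\begin{equation}\label{eq:budget}
\epsilon_*=mT\log\Big(1+\frac{e^{\epsilon_0}-1}{n}\Big)
\le T\,\frac mn\,(e^{\epsilon_0}-1).
\end{equation}
In particular, it is $(\epsilon,0)$-DP if
$\sigma\ge\rho\sqrt{8\Lambda}\big/\log\big(1+\frac{n\epsilon}{mT}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By~\eqref{eq:kernel}, $\Pr[w_T=y]=\E\,K(y\mid v_T)$ lies in $[p^d,q^d]$
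whatever the dataset, so $w_T$ is $(\Lambda,0)$-DP. If $q=\frac1{2^b-1}$, then
$q/p=1+\frac1{2^b-2}$, and so $\Lambda\le\frac{d}{2^b-2}$.

\smallskip
(b) Fix $y_1,\dots,y_T\in\calQ^d$ and let $y_0=w_0$. Given the $mT$ sampled
records $\mathbf z=(z_{t,j})$, the probability that $w_t=y_t$ for all $t$ is
\[
F(\mathbf z)=\prod_{t=0}^{T-1}\E\,K\Big(y_{t+1}\ \Big|\
y_t-\frac\eta m\Big[\sum_{j=1}^m g(y_t;z_{t,j})+\sigma Z\Big]\Big).
\]

\emph{Step 1: changing one entry of $\mathbf z$ multiplies $F$ by at most
$e^{\epsilon_0}$.} Only one factor changes, and by~\eqref{eq:kernel} it is
multiplied by at most $e^\Lambda$. So we may assume $\epsilon_0<\Lambda$, and we
put $\theta=\epsilon_0/(2\Lambda)\in(0,1)$. Absorb the change of gradient into
$Z$. The factor then goes from $q^d\,\E\,\psi(Z)$ to $q^d\,\E\,\psi(Z+a)$, where
$e^{-\Lambda}\le\psi\le1$ and $\|a\|^2\le(2\rho/\sigma)^2=\theta\epsilon_0$.
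By~\eqref{eq:gauss} and H\"older's inequality,
\begin{align*}
\E\,\psi(Z+a)
&\le\big(\E\,\psi(Z)^{1/(1-\theta)}\big)^{1-\theta}
     \big(\E\,e^{\langle a,Z\rangle/\theta}\big)^{\theta}\\
&\le\big(\E\,\psi(Z)\big)^{1-\theta}\,e^{\|a\|^2/(2\theta)}
\ \le\ e^{\theta\Lambda+\epsilon_0/2}\,\E\,\psi(Z)
\ =\ e^{\epsilon_0}\,\E\,\psi(Z).
\end{align*}
The second inequality uses $\psi\le1$, and the third uses $\psi\ge e^{-\Lambda}$.

\emph{Step 2: switch the draws from $\calS'$ to an adjacent $\calS$, one at a
time.} Fix all entries of $\mathbf z$ but one, and let $f$ denote $F$ as a
function of the remaining entry. Step~1 gives $\max f\le e^{\epsilon_0}\min f$
on $\calS\cup\calS'$. The datasets differ in one record, so
\begin{equation}\label{eq:average}
\frac1n\sum_{z\in\calS}f(z)
\le\frac1n\sum_{z\in\calS'}f(z)+\frac{\max f-\min f}{n}
\le\Big(1+\frac{e^{\epsilon_0}-1}{n}\Big)\frac1n\sum_{z\in\calS'}f(z).
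\end{equation}
The entries are independent, so we can average~\eqref{eq:average} over the
other entries, whichever dataset each of them is drawn from. Thus each of the
$mT$ switches multiplies $\E\,F(\mathbf z)$ by at most
$1+(e^{\epsilon_0}-1)/n$. Before the first switch, $\E\,F(\mathbf z)$ is the
probability of $(y_1,\dots,y_T)$ under $\calS'$. After the last, it is the
probability under $\calS$. This proves the budget~\eqref{eq:budget}. Finally,
the stated condition on $\sigma$ gives
$e^{\epsilon_0}-1\le\frac{n\epsilon}{mT}$.
\end{proof}

\paragraph{Utility of RQP-SGD}
Let $\bar w_T=\frac1T\sum_{t=1}^Tw_t$, and let $w^*$ minimize
$\Lhat(\cdot\,;\calS)$ over $\calW$. The next theorem
replaces~\cite[Theorem~2]{fv}. For fixed $\eta$, its quantization term has the
order $dM^2\big[\frac q{2^b-1}+1-q\big]$ announced in the remark that follows
that theorem in~\cite{fv}.

\begin{theorem}\label{thm:utility}
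Let $\tilde E_Q=\frac{2dM^2}{\eta}\big[\frac{q}{2^b-1}+1-q\big]$. Then
\[
\E\,\Lhat(\bar w_T;\calS)-\Lhat(w^*;\calS)
\le\frac{\|w_0-w^*\|^2}{2\eta T}
+\Big(1+\frac1T\Big)
\Big(\tilde E_Q+\frac{\eta\rho^2}{2}+\frac{\eta\sigma^2d}{2m^2}\Big).
\]
\end{theorem}

\begin{proof}
Consider one coordinate of a projection, with input $v$, clipped input $c$ and
output $y$, and let $u\in[-M,M]$. Since $|c-u|\le|v-u|$,
\[
(y-u)^2-(v-u)^2\le(y-u)^2-(c-u)^2=(y-c)(y+c-2u).
\]
This is at most $4Mh$ when $y$ is the nearest level, and it is always at most
$4M^2$. Its expectation is therefore at most $4Mhq+4M^2(1-q)=2\eta\tilde E_Q/d$.

Put $D_t=\E\|w_t-w^*\|^2$ and
$\Delta_t=\E\,\Lhat(w_t;\calS)-\Lhat(w^*;\calS)\ge0$. Given $w_t$, the averaged
batch gradient has norm at most $\rho$, and its mean is a subgradient of
$\Lhat(\cdot\,;\calS)$ at $w_t$. The noise is centered and independent of it.
Summing the bound above over the coordinates and expanding the square gives
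\[
D_{t+1}\le\E\|v_{t+1}-w^*\|^2+2\eta\tilde E_Q
\le D_t-2\eta\Delta_t+\eta^2\rho^2+\frac{\eta^2\sigma^2d}{m^2}+2\eta\tilde E_Q.
\]
Run one extra iteration for the analysis, sum over $t=0,\dots,T$, and discard
$\Delta_0,D_{T+1}\ge0$. This bounds $\frac1T\sum_{t=1}^T\Delta_t$ by the stated
quantity, and convexity of $\Lhat$ completes the proof.
\end{proof}

Together, the two theorems show that the privacy guarantee is compatible with
learning. Fix $\epsilon,d,M,\rho$ and let $n\to\infty$. Take $m=1$,
$T=\lfloor n\epsilon\rfloor$, $b=\lceil\log_2(T+1)\rceil$, $q=1-1/T$,
$\eta=T^{-1/2}$ and $\sigma=\rho\sqrt{8\Lambda}/\log2$. Then
$\Lambda=O(\log T)$, the average $\bar w_T$ is $(\epsilon,0)$-DP, and its
expected excess loss is $O(T^{-1/2}\log T)$.

\paragraph{Comparison with the Original Formulas}
The statement of~\cite[Theorem~1]{fv} contains no explicit budget. Its proof
ends with the budget $T\frac mn\epsilon_t$, where, in our notation,
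\begin{equation}\label{eq:oldbudget}
\epsilon_t=\log\frac{p+(q-p)A(0)}{p+(q-p)A(2M-\eta\rho)}\le\log\frac qp,
\qquad
A(x)=\Pr\Big[\big|\calN\big(0,\tfrac{\eta^2\sigma^2}{m^2}\big)-x\big|\le h\Big].
\end{equation}
The bound on the expected excess loss asserted in~\cite[Theorem~2]{fv} is
\begin{equation}\label{eq:oldutility}
\frac{M^2}{2\eta T}+E_Q+\frac{\eta\rho^2}2+\eta\sigma^2d,\qquad
E_Q=dM^2\Big[\frac q{(2^b-1)^2}+\frac{2^{b+1}(2^{b+1}-1)}{3(2^b-1)^2}(1-q)\Big].
\end{equation}
The next section shows that both formulas fail already for $d=1$, where the
reading of the quantizer is not in question. The proofs above do not depend on
that section.

\section{Examples}\label{sec:examples}

\paragraph{Setup}
All examples are exact calculations. Let $\gamma=\rho/\sqrt d$, and take two
records with losses
\[
l(w;z_\downarrow)=\gamma\sum_{i=1}^d\big(M+w^{(i)}\big),\qquad
l(w;z_\uparrow)=\gamma\sum_{i=1}^d\big(M-w^{(i)}\big).
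\]
Both are affine, $\rho$-Lipschitz and non-negative on $\calW$. The dataset
$\calS_0$ consists of $n$ copies of $z_\downarrow$. The adjacent dataset
$\calS_1$ has one of them replaced by $z_\uparrow$. For numerical values we use
$b=4$, $q=0.9$, $M=0.3$, $\rho=0.45$ and $m/n=1/445$, which are taken from
Figure~1(a) of~\cite{fv}.

\paragraph{Impact of the Sampling Rate}
Let $m=1$, $\sigma=0$, $w_0=(M,\dots,M)$ and $\eta\gamma>h$. From $w_0$, the
record $z_\uparrow$ leaves the nearest level equal to $M$ in every coordinate,
while $z_\downarrow$ lowers it in every coordinate. The event
$w_1=\dots=w_T=w_0$ therefore has probability $\big(p^d+(q^d-p^d)/n\big)^T$
under $\calS_1$ and $p^{dT}$ under $\calS_0$. The logarithm of the ratio is
\[
T\log\Big(1+\frac{e^\Lambda-1}{n}\Big)=\epsilon_*,
\]
so the budget of Theorem~\ref{thm:privacy}(b) is attained.

Now take $d=T=1$ and $n\ge2$. By strict concavity of the logarithm, this privacy
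loss exceeds $\Lambda/n$, which by~\eqref{eq:oldbudget} is at least
$T\frac mn\epsilon_t$ for every $\sigma>0$. Both probabilities are continuous at
$\sigma=0$, so the original budget fails for all small $\sigma>0$. With the
values above and $\eta=1$, we have $e^\Lambda=135$. The privacy loss tends to
$\log(579/445)>0.26$, while the original budget is below $0.012$.

\paragraph{Impact of the Noise Scale}
The constant $\epsilon_t$ is also invalid without subsampling. Let $d=m=n=T=1$
and $w_0=0$, and let $\Phi$ be the standard normal distribution function. Then
\[
\Pr[w_1>0]=\tfrac12\pm(q-p)\big(\Phi(\rho/\sigma)-\tfrac12\big),
\]
with the plus sign under $\calS_1$ and the minus sign under $\calS_0$. As
$\sigma\to\infty$, the privacy loss is thus at least a positive constant times
$\sigma^{-1}$. On any fixed bounded set, the density of
$\calN(0,\eta^2\sigma^2)$ equals $(\eta\sigma\sqrt{2\pi})^{-1}+O(\sigma^{-3})$.
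The two intervals in~\eqref{eq:oldbudget} have equal length, so
$\epsilon_t=O(\sigma^{-3})$, which is too small. The formula misses the two
outermost quantization cells, which clipping makes unbounded.

\paragraph{Impact of the Projection on Utility}
Let $d=1$ and use $\calS_0$, whose minimal loss is $0$. Put $\alpha=2^bp$, so
that $1-q<\alpha<1$. For $t\ge1$, each level has probability at least $p$. The
grid is symmetric, so $\E(M+w_t)\ge p\sum_{y\in\calQ}(M+y)=\alpha M$. Hence the
expected excess loss of $\bar w_T$ is at least $\alpha\rho M$, for all $\eta$,
$\sigma$, $m$, $T$ and $w_0$. With $\sigma$ fixed, $\eta=T^{-1/2}$ and
$T\to\infty$, the bound~\eqref{eq:oldutility} tends to $E_Q$, which does not
depend on $\rho$. It is therefore false whenever $\alpha\rho M>E_Q$. With the
values above, $\alpha\rho M=0.0144$ and $E_Q<0.0136$. The derivation
in~\cite{fv} applies the triangle inequality to squared norms, and it does not
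divide $E_Q$ by $2\eta$.

\paragraph{Size of the Quantization Term}
The same dataset shows that $\tilde E_Q$ has the right order. Let $d,M,b,q,\eta$
be arbitrary, let $\sigma=0$ and $w_0=(M,\dots,M)$, and choose $\rho$ so that
$s=\eta\gamma$ equals $\frac14\max\{h,\alpha M\}$. In each coordinate, $\Proj$
returns a uniform level with probability $\alpha$, and the nearest level
otherwise. Start from a level, subtract $s$ and round to the nearest level. If
$h\ge\alpha M$, then $s<h$ and the level does not move. Otherwise it moves by at
most $2s=\alpha M/2$. In both cases $x_t=\E\big(M+w_t^{(i)}\big)$ satisfies
\[
x_{t+1}\ge\alpha M+(1-\alpha)\Big(x_t-\frac{\alpha M}2\Big)
\ge\alpha\,\frac M2+(1-\alpha)x_t .
\]
By induction $x_t\ge M/2$ for all $t$, so the expected excess loss is at least
$dsM/(2\eta)$. Since $s\le M/4$, we also have
$\eta\rho^2/2=ds^2/(2\eta)\le dsM/(8\eta)$. Letting $T\to\infty$, any function of
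$d,M,b,q,\eta$ that can replace $\tilde E_Q$ in Theorem~\ref{thm:utility} is at
least
\[
\frac{3dsM}{8\eta}\ge\frac{3dM(h+\alpha M)}{64\eta}\ge\frac{3}{128}\,\tilde E_Q .
\]

\section{Conclusion}\label{sec:conclusion}
The privacy theorem for RQP-SGD follows from the two-sided
bound~\eqref{eq:kernel} on the projection probabilities. H\"older's inequality
accounts for the Gaussian noise, and switching one sampled record at a time
accounts for sampling and iteration together. This gives a valid explicit budget
for all parameters and dimensions. The original utility bound needs a
correction, which Theorem~\ref{thm:utility} supplies.

We have not determined the best budget for general $m$ and $\sigma$, or for the
last iterate alone. It would also be useful to repeat the experiments
of~\cite{fv} with parameters calibrated to a valid budget.

\end{document}
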